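# Targeted Likelihood Learning in Convex Models without Pathwise Differentiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ independent observations from a density in a convex dominated model, a bounded linear parameter with values in $\mathbb R^d$, and a starting density in the model that does not depend on these observations. Van der Laan and Rubin (2006) showed that, for linear parameters in convex models, targeted maximum likelihood gives a root-$n$ consistent and locally efficient substitution estimator. They assume pathwise differentiability, convergence of the algorithm, a bounded density ratio and a Donsker condition. We modify the targeting step so that it needs no derivative. It evaluates the likelihood on hardest submodels spanned by $d+1$ densities and moves to the center of the region that these likelihoods allow.

For a chosen error probability $\delta$ we prove a finite sample bound that uses none of the four assumptions. With probability at least $1-\delta$, the error is at most $\kappa$ times the minimax radius of any given $L^1$ ball around the starting density that contains the truth. The factor $\kappa$ depends on the model and parameter only through $d$. It tends to one when $\delta\to0$, $\log(1/\delta)/n\to0$, and the radius of the ball is large relative to $\{\log(1/\delta)/n\}^{1/3}$.

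For fixed $\delta$, the same estimator is asymptotically efficient if the starting density is $L^1$ consistent and the parameter is pathwise differentiable, with nonsingular efficient covariance and a gradient that is continuous at the truth. Examples show that centering cannot be replaced by maximization and that the continuity condition cannot simply be dropped.

## 1 Introduction

Let $O_1,\dots,O_n$ be an i.i.d. sample from a density $p_0$ in a convex set $\mathcal M$ of probability densities with respect to a $\sigma$-finite measure $\mu$. Let $\Psi:\mathcal M\to\mathbb R^d$ be linear, meaning that it respects convex combinations, and let $\psi_0=\Psi(p_0)$. Targeted maximum likelihood estimation updates a starting density $p^0\in\mathcal M$ along hardest parametric submodels and evaluates $\Psi$ at the resulting density $p_n$. The basic result in this setting is Theorem 1 of van der Laan and Rubin (2006). It assumes that

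1. $\Psi$ is pathwise differentiable, with efficient influence curve $D(p)$;
2. the algorithm reaches $P_nD(p_n)=o_P(n^{-1/2})$;
3. $p_0/p_n$ is bounded;
4. $D(p_n)$ lies in a Donsker class with probability tending to one.

Then $\Psi(p_n)$ is root-$n$ consistent. It is asymptotically linear if $D(p_n)$ converges in $L^2(P_0)$, and efficient if the limit is $D(p_0)$.

Many linear parameters have no efficient influence curve. Examples are a density at a point, a distribution function under current status censoring, and a causal effect when the treatment probabilities are often close to zero. Even for a differentiable parameter, the theorem gives no bound at a given $n$. A benchmark that covers all these cases is the minimax radius of a set $\mathcal N\subset\mathcal M$,

$$R_n(\delta,\mathcal N)=\inf\Big\{t\ge0:\ \text{some estimator } T \text{ has } \sup_{p\in\mathcal N}P^n(|T-\Psi(p)|>t)\le\delta\Big\}.$$

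Here $|\cdot|$ is the Euclidean norm. To measure the value of a good start we use the balls

$$B_r=\{p\in\mathcal M:\|p-p^0\|\le r\},$$

where $\|\cdot\|$ is the $L^1(\mu)$ norm. Note that $B_2=\mathcal M$.

This article constructs, for bounded $\Psi$ and given $\delta$, an update $p_n^*\in\mathcal M$ of $p^0$ with two properties.

**Finite sample optimality (Theorem 1).** If $\delta\le1/(4d+4)$ and $n$ is large enough relative to $\log(1/\delta)$, then for every $r\in(0,2]$ and every $p_0\in B_r$,

$$P_0^n\big(|\Psi(p_n^*)-\psi_0|>\kappa\,R_n(\delta,B_r)\big)\le\delta .$$

Here $\kappa\to1$ when $\delta\to0$ and $\log(1/\delta)/(nr^3)\to0$, uniformly over all convex models and bounded linear parameters of dimension $d$. None of assumptions 1–4 is used. In this regime the estimator does as well as the best estimator that is told how accurate the start is.

**Efficiency (Theorem 2).** Let $\delta$ be fixed. If $\Psi$ has gradients of uniformly bounded variance, the estimator is root-$n$ consistent from any start. It is efficient if the efficient covariance is nonsingular, a gradient is continuous at $p_0$, and the start is $L^1$ consistent at any rate.

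These results concern a modified estimator, and they do not contain the earlier theorem in every respect. The start must be independent of the observations used for targeting, and asymptotic linearity is not claimed for an inconsistent start. The last step takes the center of a likelihood region instead of a maximizer. Some such change is necessary, because maximization can lose a factor of two (Example 1).

### 1.1 Organization of this article.

Section 2 constructs the hardest submodels and defines the estimator. Section 3 bounds its error and proves a matching lower bound. Section 4 treats pathwise differentiable parameters. Section 5 is a discussion.

### 1.2 Overview of related literature.

Several assumptions of the theorem of van der Laan and Rubin have since been weakened. Zheng and van der Laan (2011) remove the Donsker condition on the initial estimator by sample splitting, a device also used by Klaassen (1987). Van der Laan (2017) obtains efficiency when the nuisance functions have bounded variation. Li and Gan (2025) prove convergence of the iteration under regularity conditions. Liu et al. (2026) prove convergence and efficiency for weighted average treatment effects. All of this work concerns pathwise differentiable parameters. Rodriguez et al. (2026) treat target functions that are not differentiable by targeting their projections on spline working models, and prove asymptotic normality.

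Donoho and Liu (1991) related the minimax rate for a real linear parameter on a convex model to the Hellinger modulus of continuity. Polyanskiy and Wu (2021) obtained the minimax risk and radius up to absolute constants, under a compactness assumption. The closest result to Theorem 1 is that of Juditsky and Nemirovski (2009). For a class of observation schemes that includes discrete distributions, their affine estimator attains the minimax radius up to the factor $2\log(2/\delta)/\log\{1/(4\delta)\}$, which decreases to two. These results treat a real parameter and the worst case over the whole model. Theorem 1 has limiting factor one, allows vector parameters, and holds for all the balls $B_r$ with a single estimator.

Lemma 1 below extends the saddle point of Juditsky and Nemirovski, which builds on the tests between convex sets of Le Cam (1973) and Birgé (1983). For $d=1$ the main change is that the two densities receive unequal exponents. For $d\ge2$ two densities do not suffice, since the radius of a set can exceed half its diameter. The divergence we use for $d+1$ densities is the error exponent for excluding one of several hypotheses (Mishra et al., 2024).

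Exact asymptotic constants under large deviation criteria appear in Korostelev (1996) and Puhalskii and Spokoiny (1998). The idea of centering a likelihood region appears in the latter article and in Kitamura and Otsu (2005). Minimax risk over a ball around a pilot estimator is the viewpoint of Balakrishnan et al. (2023). Our check of the starting density against finitely many bounded functions is in the spirit of Yatracos (1985).

## 2 The targeted likelihood estimator.

Throughout, $J=d+1$, $0<\delta\le1/(4J)$ and $\ell=\log(1/\delta)$, so that $\ell>2$. A capital letter denotes the distribution of the corresponding density, and $Pf=\int fp\,d\mu$. The start $p^0\in\mathcal M$ is treated as fixed. By conditioning, it may be any random element of $\mathcal M$ that is independent of the sample and takes countably many values.

### 2.1 A modulus based on $d+1$ densities.

For a tuple of densities $\mathbf q=(q_1,\dots,q_J)$ and weights $s_j>0$ with sum one, let

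$$\rho_s(\mathbf q)=\int\prod_jq_j^{s_j}\,d\mu,\qquad C(\mathbf q)=\sup_s\{-\log\rho_s(\mathbf q)\}.$$

For $J=2$, $C$ is the Chernoff information. The function $\rho_s$ is concave and $L^1$ continuous in $\mathbf q$. Hence $C$ is convex, and it vanishes on constant tuples.

By Hölder's inequality, $\rho_s\le1$ and $\log\rho_s$ is convex in $s$. The same inequality gives $\rho_s\le(\int\sqrt{q_iq_j}\,d\mu)^{2s_i}$ when $i\neq j$ and $s_i=s_j$. Taking $s_i$ up to $1/2$ yields

$$\|q_i-q_j\|^2\le4\int(\sqrt{q_i}-\sqrt{q_j})^2d\mu\le8\,C(\mathbf q).\tag{1}$$

A *contrast* is a tuple $a=(a_1,\dots,a_J)$ of vectors in $\mathbb R^d$ with $\sum_ja_j=0$. Contrasts form a space of dimension $d^2$, which we equip with the norm $\sum_j|a_j|$. Choose a maximal $1/\ell$-separated set among the contrasts in the unit ball that have all $a_j\ne0$, and add its reflection. This gives a $1/\ell$-net $\mathcal A=-\mathcal A$ of the unit ball with $|\mathcal A|\le2(3\ell)^{d^2}$.

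For a nonempty compact $K\subset\mathbb R^d$, let $\operatorname{rad}K$ and $c(K)$ be the radius and center of its smallest enclosing ball. Let $h_K(a)=\sum_j\max_{y\in K}a_j^\top y$. Then

$$(1-1/\ell)\operatorname{rad}K\le\max_{a\in\mathcal A}h_K(a)\le\operatorname{rad}K.\tag{2}$$

To see this, subtract $c(K)$ from each $y$, which gives $h_K(a)\le\operatorname{rad}K\sum_j|a_j|$ for every contrast. The center is a convex combination $\sum_j\lambda_jy_j$ of $J$ points of $K$ at distance $\operatorname{rad}K$ from it. If the radius is positive, the unit contrast $a_j=\lambda_j\{y_j-c(K)\}/\operatorname{rad}K$ therefore has $h_K(a)=\operatorname{rad}K$. Since $h_K$ is subadditive, passing to the net loses at most $\operatorname{rad}K/\ell$.

For a nonempty convex $\mathcal N\subset\mathcal M$ and $x>0$, define

$$w_a(x,\mathcal N)=\sup\sum_ja_j^\top\Psi(q_j),\qquad \omega(x,\mathcal N)=\sup\operatorname{rad}\{\Psi(q_1),\dots,\Psi(q_J)\}.$$

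Both suprema are over $\mathbf q\in\mathcal N^J$ with $C(\mathbf q)\le x$. We have $0\le w_a\le\omega$ for $a\in\mathcal A$.

Replacing each $q_j$ by $\lambda q_j+(1-\lambda)p$ multiplies contrasts and radii by $\lambda$, and multiplies $C$ by at most $\lambda$. Hence, for $0<\lambda\le1$,

$$w_a(\lambda x,\mathcal N)\ge\lambda w_a(x,\mathcal N),\quad\omega(\lambda x,\mathcal N)\ge\lambda\omega(x,\mathcal N),\quad\omega(x,B_{\lambda r})\ge\lambda\omega(x,B_r).\tag{3}$$

For $p,q\in\mathcal N$, every tuple with entries in $\{p,\ e^{-x}p+(1-e^{-x})q\}$ has $C\le x$. This has two consequences. First, by (2), $\Psi$ is constant on $\mathcal N$ if $w_a(x,\mathcal N)=0$ for all $a\in\mathcal A$. Second, an unbounded $\Psi$ has $\omega(x,B_r)=\infty$ for all $x,r>0$. Lemma 3 below then gives $R_n(\delta,B_r)=\infty$. We therefore assume from now on that $\Psi$ is bounded.

### 2.2 Hardest submodels without derivatives.

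**Lemma 1** *Let $\mathcal N\subset\mathcal M$ be nonempty and convex, and let $\Gamma$ be the closure of $\{(p,\Psi(p)):p\in\mathcal N\}$ in $L^1(\mu)\times\mathbb R^d$. Let $a\in\mathcal A$, let $x,\zeta>0$, and put $w=w_a(x,\mathcal N)$. There exist points $(q_j,y_j)\in\Gamma$ and numbers $\alpha_j>0$, $j=1,\dots,J$, with the following properties. The $q_j$ are mutually equivalent and dominate $\mathcal N$, and $\bar\alpha=\sum_j\alpha_j\le(w+\zeta)/x$. With $s_j=\alpha_j/\bar\alpha$ and $\bar q=\prod_jq_j^{s_j}/\rho_s(\mathbf q)$,*

$$\sum_ja_j^\top y_j+\bar\alpha\{x+\log\rho_s(\mathbf q)\}\le w+\zeta,\tag{4}$$

$$\alpha_j\log P(\bar q/q_j)\le a_j^\top\{y_j-\Psi(p)\}+\zeta\quad\text{for all }p\in\mathcal N\text{ and all }j.\tag{5}$$

**Proof.** Let $F$ denote the left side of (4), as a function of $\alpha$ and of the points $(q_j,y_j)$. It is concave in the points. The term $\bar\alpha\log\rho_{\alpha/\bar\alpha}$ is nonpositive, convex and positively homogeneous in $\alpha$, and hence subadditive.

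We first choose $\alpha$. Put $M=w/x$ and $\gamma=\zeta/(Jx)$, and let $\alpha$ range over the compact convex set $\{\alpha_j\ge\gamma,\ \bar\alpha\le M+J\gamma\}$. Let $\mathbf q$ range over the convex set of tuples in $\mathcal N^J$ with $\rho_s(\mathbf q)>0$, a condition that does not depend on $s$, and take $y_j=\Psi(q_j)$.

If $C(\mathbf q)\le x$, the choice $\alpha_j=\gamma$ gives $F\le w+\zeta$. If $C(\mathbf q)>x$, then $C(\mathbf q)$ is finite because $\rho_s\ge\int\min_jq_j\,d\mu>0$, and (3) gives $\sum_ja_j^\top\Psi(q_j)\le MC(\mathbf q)$. For any weights $s$, the choice $\alpha_j=Ms_j+\gamma$ then gives

$$F\le MC(\mathbf q)+M\log\rho_s(\mathbf q)+w+\zeta .$$

The infimum of the right side over $s$ is $w+\zeta$. Thus $\sup_{\mathbf q}\min_\alpha F\le w+\zeta$.

The minimax theorem of Fan (1953) allows the supremum and minimum to be interchanged when the function is concave in one argument, and convex and continuous in the other argument on a compact convex set. So there is one $\alpha$ with $F\le w+\zeta$ for all these tuples. Fix it. By continuity, (4) holds at every point of $\Gamma^J$ with $\rho_s>0$.

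We next choose the points. A dominated family contains a countable subfamily with the same null sets (Halmos and Savage, 1949). Mixing it gives $(p^\circ,y^\circ)\in\Gamma$ such that $p^\circ$ dominates every density in $\Gamma$. For $0<\eta<1$, let $\Gamma_\eta=(1-\eta)\Gamma+\eta(p^\circ,y^\circ)$. This is a closed, bounded, convex subset of $\Gamma$, and all its densities are equivalent to $p^\circ$. On $\Gamma_\eta^J$ we have $\rho_s\ge\eta$, so $F$ is bounded and continuous there.

By the principle of Ekeland (1974), a bounded continuous function $F$ on a complete metric space has, for each $\epsilon>0$, a point $z$ with $F(z')\le F(z)+\epsilon\operatorname{dist}(z,z')$ for all $z'$. We can therefore choose the points $(q_j,y_j)\in\Gamma_\eta$ so that the derivative of $F$ along the segment toward any other element of $\Gamma_\eta^J$ is at most $\eta$.

Move the $j$-th point toward $(p',y')=(1-\eta)(p,\Psi(p))+\eta(p^\circ,y^\circ)$. The integrand of $\rho_s$ is concave, so monotone convergence justifies differentiating under the integral. We obtain

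$$a_j^\top(y'-y_j)+\alpha_j\{P'(\bar q/q_j)-1\}\le\eta .$$

Now use $\log t\le t-1$ and $p'\ge(1-\eta)p$. This gives (5) with $\zeta$ replaced by $\eta+\eta\operatorname{diam}\Psi(\mathcal N)-\alpha_j\log(1-\eta)$, which is at most $\zeta$ for small $\eta$. □

If $\mathcal N$ is closed and $\Psi$ is continuous, then $q_j\in\mathcal N$ and $y_j=\Psi(q_j)$. We regard $q_1,\dots,q_J$ as the vertices of a hardest submodel for the contrast $a$. The log-likelihood ratios $\log(q_j/\bar q)$ take the place of its scores. They satisfy

$$\sum_j\alpha_j\log(q_j/\bar q)=\bar\alpha\log\rho_s(\mathbf q).\tag{6}$$

Where the $q_j$ vanish we define each log-likelihood ratio to be $\log\rho_s(\mathbf q)$, so that (6) holds everywhere.

### 2.3 Using the starting density.

Put

$$\ell_+=\log\frac{2J|\mathcal A|}{\delta},\qquad\tau=(\ell/n)^{1/3},\qquad m=\big\lceil8\tau^{-2}\{\ell_++\log(1/\tau)\}\big\rceil,$$

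and assume that

$$\ell\le n\quad\text{and}\quad m\le n/2.\tag{7}$$

Since $\ell_+/\ell$ is bounded in terms of $d$, we have $m/n\to0$ whenever $\ell/n\to0$. So (7) holds once $n/\ell$ exceeds a constant that depends only on $d$.

The first $m$ observations form a training sample, with empirical distribution $P_m$. The other $N=n-m$ observations have empirical distribution $P_N$. From now on $x=\ell_+/N$. Since $N\ge m$, we have $8x\le\tau^2$.

For $a\in\mathcal A$ and an integer $1\le k\le7/\tau$, let $E_{a,k}$ be the set of first entries $q_1$ of those tuples $\mathbf q\in\mathcal M^J$ for which

$$C(\mathbf q)\le x\quad\text{and}\quad\sum_ja_j^\top\Psi(q_j)>w_a(x,B_{(k+1)\tau}).$$

This set is convex. It is disjoint from $B_{k\tau}$, because by (1) all entries of such a tuple are within $\tau$ of $q_1$. By the Hahn–Banach theorem there is a measurable function $g_{a,k}$ with

$$|g_{a,k}|\le1,\qquad Pg_{a,k}\ge P^0g_{a,k}+k\tau\quad\text{for all }p\in E_{a,k}.\tag{8}$$

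If $E_{a,k}$ is empty, take $g_{a,k}=0$. The training sample selects the convex working model

$$\mathcal M_n=\big\{p\in\mathcal M:\ Pg_{a,k}\le\tau\lceil P_mg_{a,k}/\tau\rceil+2\tau\ \text{ for all }a,k\big\}.$$

Because of the rounding, $\mathcal M_n$ takes only finitely many values. It need not be small in $L^1$. The next lemma shows that it is nevertheless no harder than a slightly enlarged ball around the start that contains the truth.

**Lemma 2** *Assume (7), and let $p_0\in B_r$ with $0<r\le2$. There is an event $G$, determined by the training sample and of probability at least $1-\tau\delta/2$, on which $\mathcal M_n$ contains every $p\in\mathcal M$ with $\|p-p_0\|\le\tau$, and*

$$w_a(x,\mathcal M_n)\le w_a(x,B_{r+6\tau})\quad\text{for all }a\in\mathcal A.$$

**Proof.** Let $G$ be the event that $|(P_m-P_0)g_{a,k}|\le\tau$ for all $a,k$. By Hoeffding's inequality, its complement has probability at most

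$$14|\mathcal A|\tau^{-1}e^{-m\tau^2/2}\le14|\mathcal A|\tau^3e^{-4\ell_+}\le\tau\delta/2 .$$

On $G$, the bound $\|p-p_0\|\le\tau$ implies $Pg_{a,k}\le P_mg_{a,k}+2\tau$. This gives the first claim.

For the second claim, take the integer $k$ with $r+4\tau<k\tau\le r+5\tau$. Every $p\in\mathcal M_n$ satisfies

$$Pg_{a,k}\le P_0g_{a,k}+4\tau\le P^0g_{a,k}+r+4\tau .$$

By (8), $\mathcal M_n$ is disjoint from $E_{a,k}$. Hence $w_a(x,\mathcal M_n)\le w_a(x,B_{(k+1)\tau})$. □

### 2.4 Definition of the estimator.

**Definition 1** *Suppose that $\mathcal M_n$ is nonempty and that $\Delta=\max_{a\in\mathcal A}w_a(x,\mathcal M_n)$ is positive. The targeted likelihood estimator is computed as follows.*

1. *For each $a\in\mathcal A$, apply Lemma 1 with $\mathcal N=\mathcal M_n$ and $\zeta=\tau\Delta/(J+1)$. Evaluate the log-likelihood on this hardest submodel through*
$$U_{a,j}=a_j^\top y_j+\zeta+\alpha_j\{x+P_N\log(q_j/\bar q)\},\qquad j=1,\dots,J.$$
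2. *For $b\ge0$, form the compact convex region*
$$K(b)=\big\{y\in\overline{\Psi(\mathcal M_n)}:\ a_j^\top y\le U_{a,j}+b\ \text{ for all }a,j\big\}.$$
*Let $K_n$ be $K(b)$ for the smallest $b\ge0$ that makes it nonempty.*
3. *Let $\psi_n$ be the first point within $\tau\Delta$ of $c(K_n)$ in a fixed dense sequence in $\Psi(\mathcal M_n)$.*
4. *Among the densities in $\mathcal M$ with $\Psi(p)=\psi_n$, let $p_n^*$ be one that minimizes $\|p-p^0\|$ up to $1/n$.*

*If $\Delta=0$, let $\psi_n$ be the constant value of $\Psi$ on $\mathcal M_n$. If $\mathcal M_n$ is empty, let $\psi_n=\Psi(p^0)$. In both cases apply step 4.*

The inequalities in step 2 replace the efficient influence curve equation. Step 3 is possible because the center of a compact convex set belongs to the set. The update also preserves consistency of the start at interior points. Indeed, suppose $\Psi(\mathcal M)$ contains the closed ball of radius $t$ around $\psi_0$, and $|\psi_n-\psi_0|\le t$. Mixing $p_0$ with a suitable density reaches the value $\psi_n$, and so

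$$\|p_n^*-p_0\|\le2\|p^0-p_0\|+2|\psi_n-\psi_0|/t+1/n .$$

**Example 1 (Why the center is used instead of the maximizer)** Let $O$ be Bernoulli with mean $\Psi=\theta\in[0,\theta_1]$, where $(1-\theta_1)^n=2\delta$. Through any interior starting value, the submodel $(1+\epsilon D(p))p$ covers the whole model. The targeted maximum likelihood step therefore returns the ordinary maximum likelihood estimator. Under $\theta_1$, this estimator equals zero with probability $2\delta$, so it needs radius $\theta_1$ at level $\delta$. The constant estimator $\theta_1/2$ shows that $R_n(\delta,\mathcal M)\le\theta_1/2$. Maximization thus loses a factor of at least two, however small $\delta$ is.

## 3 Finite sample optimality of the targeted likelihood estimator.

### 3.1 The error is bounded by the local modulus.

Condition on the training sample and suppose $\Delta>0$. By (5) and independence,

$$E_p\exp\big[N\{a_j^\top\Psi(p)-U_{a,j}\}/\alpha_j\big]\le e^{-\ell_+}\quad\text{for every }p\in\mathcal M_n.\tag{9}$$

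By (4), (6) and the bound on $\bar\alpha$, for every value of the data,

$$\sum_jU_{a,j}\le w_a(x,\mathcal M_n)+\tau\Delta,\qquad\alpha_j\le2N\Delta/\ell_+\le N\Delta.\tag{10}$$

Combining (2) and (10), whenever $K(b)$ is nonempty,

$$\operatorname{rad}K(b)\le\frac{(1+\tau)\Delta+Jb}{1-1/\ell}.\tag{11}$$

**Result 1** *Assume (7), and let $p_0\in B_r$ with $0<r\le2$. With probability at least $1-\delta$,*

$$|\psi_n-\psi_0|\le\frac{1+2\tau}{1-1/\ell}\ \omega(\ell_+/N,\,B_{r+6\tau}).$$

**Proof.** On the event $G$ of Lemma 2, $p_0\in\mathcal M_n$ and $\Delta\le\omega(x,B_{r+6\tau})$. If $\Delta=0$, then $\psi_n=\psi_0$. Otherwise, (9) and Markov's inequality show that $\psi_0\notin K(0)$ has conditional probability at most $J|\mathcal A|e^{-\ell_+}=\delta/2$. If $\psi_0\in K(0)$, then $K_n=K(0)$ and $|\psi_n-\psi_0|\le\operatorname{rad}K(0)+\tau\Delta$. Now apply (11). □

### 3.2 A matching lower bound for all estimators.

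Define

$$\ell'=\ell-\log(2J),\qquad v=J\{2+\log(J\ell^2)\},\qquad\ell_-=\frac{\ell'}{(1+\sqrt{v/\ell'})^2}.$$

Then $\ell'\ge\log2$ and $\ell_-+\sqrt{v\ell_-}\le\ell'$.

**Lemma 3** *For every nonempty convex $\mathcal N\subset\mathcal M$ and every $n$, whether or not $\Psi$ is bounded,*

$$R_n(\delta,\mathcal N)\ge(1-1/\ell)\,\omega(\ell_-/n,\mathcal N).$$

**Proof.** Take a tuple in $\mathcal N^J$ with $C\le\ell_-/n$, and let $\pi$ be the average of its entries. Replace each entry by $(1-1/\ell)$ times itself plus $\pi/\ell$, and call the new tuple $\mathbf q$. The radius is multiplied by $1-1/\ell$, and $C=C(\mathbf q)\le\ell_-/n$. In addition,

$$\pi/\ell\le q_j\le J\pi .$$

Consequently $\rho_s(\mathbf q)$ extends smoothly to the closed simplex of weights, and it is at least $1/\ell$ there. Let $s$ minimize it, so that $\rho_s=e^{-C}$. Put $\bar q=\prod_jq_j^{s_j}/\rho_s$ and $L_j=\log(\bar q/q_j)$. The derivative of $\log\rho_s$ toward the $j$-th vertex of the simplex equals $C-\bar QL_j$, and it is nonnegative. Thus $\bar QL_j\le C$.

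We also have $L_j\le\log(J\ell^2)$ and $\bar Qe^{-L_j}=1$. The inequality $t^2\le\{2+\max(t,0)\}(e^{-t}-1+t)$ therefore gives

$$\bar QL_j^2\le\{2+\log(J\ell^2)\}\,\bar QL_j\le vC/J .$$

Let $S_j=\sum_{i=1}^nL_j(O_i)$. Under $\bar Q^n$,

$$E\max_jS_j\le\max_jES_j+\Big(\sum_j\operatorname{Var}S_j\Big)^{1/2}\le nC+\sqrt{vnC}\le\ell'.$$

By Jensen's inequality,

$$\int\min_jq_j^{\otimes n}\,d\mu^n=E\exp(-\max_jS_j)\ge e^{-\ell'}=2J\delta .$$

Now let $t<\operatorname{rad}\{\Psi(q_1),\dots,\Psi(q_J)\}$. Every point of $\mathbb R^d$ is farther than $t$ from some $\Psi(q_j)$. Hence, for any estimator $T$,

$$\sum_jQ_j^n(|T-\Psi(q_j)|>t)\ge\int\min_jq_j^{\otimes n}\,d\mu^n\ge2J\delta .$$

One of the terms exceeds $\delta$, so $R_n(\delta,\mathcal N)\ge t$. Take the supremum over $t$ and over the original tuples. □

We now compare the two bounds. By (3) and Lemma 3,

$$\omega(\ell_+/N,B_{r+6\tau})\le\Big(1+\frac{6\tau}r\Big)\frac{n\ell_+}{N\ell_-}\,\omega(\ell_-/n,B_r)\le\Big(1+\frac{6\tau}r\Big)\frac{n\ell_+}{N\ell_-}\,\frac{R_n(\delta,B_r)}{1-1/\ell}.$$

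We have $\ell_+\le\ell+\log(4J)+d^2\log(3\ell)$. So there is a constant $c_d$, depending only on $d$, such that

$$\frac{\ell_+}{\ell_-(1-1/\ell)^2}\le1+c_d\sqrt{\frac{\log\ell}{\ell}}\quad\text{for all }\ell\ge\log(4J).$$

Together with Result 1, this establishes our main theorem.

**Theorem 1** *Let $\mathcal M$ be convex and dominated, let $\Psi:\mathcal M\to\mathbb R^d$ be linear and bounded, and let $p^0\in\mathcal M$ be any fixed density. Let $\delta\le1/(4d+4)$, and assume (7). Then, for every $r\in(0,2]$, the estimator of Definition 1 satisfies*

$$\sup_{p_0\in B_r}P_0^n\big(|\Psi(p_n^*)-\Psi(p_0)|>\kappa\,R_n(\delta,B_r)\big)\le\delta,$$

*where*

$$\kappa=\Big(1+c_d\sqrt{\frac{\log\ell}{\ell}}\Big)(1+2\tau)\Big(1+\frac{6\tau}{r}\Big)\frac{n}{n-m}.$$

*For fixed $d$, we have $\kappa\to1$ as $\ell\to\infty$ and $\ell/(nr^3)\to0$. The model, the parameter and the start may all change with $n$.*

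If only the whole model is of interest, one can take $m=0$, $\mathcal M_n=\mathcal M$ and any $\tau\in(0,1]$. The same proof then gives the bound for $R_n(\delta,\mathcal M)$ at every $n$, without (7) and without the last two factors of $\kappa$. In particular,

$$R_n(\delta,\mathcal M)=\big\{1+O\big(\sqrt{\log\ell/\ell}\,\big)\big\}\,\omega(\ell/n,\mathcal M),$$

where the implied constant depends only on $d$. At high confidence, a convex problem is thus as hard as its hardest submodel with $d+1$ vertices, including the leading constant.

**Example 2 (A density at a point)** Let $\mathcal M$ consist of the $L$-Lipschitz densities on $[-1,1]$, and let $\Psi(p)=p(0)$. If $q(0)-p(0)=2h>0$, then $q(t)-p(t)\ge2(h-L|t|)$. This forces $h\le L$, and both densities are at most $q(0)+h$ on $|t|\le h/L$. By (1),

$$C(p,q)\ge\frac{h^3}{3L\{q(0)+h\}}.$$

On this model, $L^1$ convergence implies uniform convergence. Suppose that $p_0(0)>0$, $\|p^0-p_0\|\to0$, $\ell\to\infty$ and $\ell/n\to0$. Result 1 then gives, with probability at least $1-\delta$,

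$$|p_n^*(0)-p_0(0)|\le\{1+o(1)\}\big\{3L\,p_0(0)\log(1/\delta)/n\big\}^{1/3}.$$

No kernel or bandwidth has been specified, and the constant adapts to the unknown value $p_0(0)$.

## 4 Efficiency for pathwise differentiable parameters.

In this section the model, the parameter and $\delta$ are fixed, and $n\to\infty$. The start $p_n^0$ may depend on $n$. Then $\tau\to0$, $\sqrt n\,\tau\to\infty$ and $m/n\to0$, and the event $G$ of Lemma 2 has probability tending to one.

We call $D(p)\in L_0^2(P)^d$ a gradient at $p$ if

$$\Psi(q)-\Psi(p)=QD(p)\quad\text{for all }q\in\mathcal M\text{ with }q/p\text{ bounded}.\tag{12}$$

This is the identity of van der Laan (1998) on which the theorem of van der Laan and Rubin rests. Every gradient in the usual sense satisfies it when the submodels include the segments from $p$ to such $q$.

### 4.1 The rate of convergence from an arbitrary start.

Work on $G$ with $\Delta>0$, and let $b_0=\max_{a,j}(a_j^\top\psi_0-U_{a,j})_+$. By (9) and (10), the event $b_0>t\Delta$ has conditional probability at most $e^{-t}$. Both $\psi_0$ and $c(K_n)$ lie in $K(b_0)$. So (11) gives

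$$|\psi_n-\psi_0|\le9\Delta+4Jb_0 .$$

By (3), $\Delta\le2\ell_+\,\omega(1/n,\mathcal M)$. If $\Delta=0$ on $G$, the error is zero. Thus $\psi_n-\psi_0=O_P(\omega(1/n,\mathcal M))$.

Suppose now that there are gradients with $P|D(p)|^2\le\bar\sigma^2$ for all $p\in\mathcal M$. Apply (12) at $\pi=(p+q)/2$ to obtain

$$|\Psi(p)-\Psi(q)|^2\le\bar\sigma^2\int\frac{(p-q)^2}{\pi}\,d\mu\le4\bar\sigma^2\int(\sqrt p-\sqrt q)^2d\mu .$$

By (1), $\omega(1/n,\mathcal M)\le\bar\sigma\sqrt{8/n}$, so the estimator is root-$n$ consistent.

### 4.2 Asymptotic linearity from a consistent start.

We use two conditions. Both concern the model and parameter, and neither involves the output of the algorithm.

**(D1)** $\Psi$ is pathwise differentiable at $p_0$ relative to a class of submodels that are differentiable in quadratic mean and whose scores form a linear space. The canonical gradient $D_0$ has a nonsingular covariance matrix $\Sigma_0$.

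**(D2)** For $p$ near $p_0$ there are gradients $D(p)$, not necessarily canonical, with $D(p)\sqrt p\to D_0\sqrt{p_0}$ in $L^2(\mu)$ as $\|p-p_0\|\to0$.

Suppose also that $\|p_n^0-p_0\|\to0$ in probability. Choose $r_n\to0$ such that $G\cap\{\|p_n^0-p_0\|\le r_n\}$ has probability tending to one. It suffices to argue conditionally, along an arbitrary sequence of starts and training samples in these events. Write

$$Z_N=\sqrt N\,P_ND_0,\qquad z=\sqrt{2\ell_+},\qquad\sigma_{a,j}=(a_j^\top\Sigma_0a_j)^{1/2}>0 .$$

In the first two steps we fix $a\in\mathcal A$ and write $\sigma_j$ for $\sigma_{a,j}$.

**The size of the modulus.** We show that

$$\limsup_n\sqrt N\,w_a(x,\mathcal M_n)\le z\sum_j\sigma_j.\tag{13}$$

By Lemma 2 it suffices to consider tuples with $C(\mathbf q)\le x$ whose entries converge to $p_0$. Put $s_j=\sigma_j/\sum_i\sigma_i$ and

$$\pi=\sum_js_jq_j,\qquad t_j=q_j/\pi,\qquad\xi_j=\sqrt N(t_j-1)\sqrt\pi,$$

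with $t_j=1$ where $\pi=0$. Then

$$N\int\Big(1-\prod_jt_j^{s_j}\Big)\pi\,d\mu=N(1-\rho_s)\le z^2/2 .$$

On the compact set $\{t_j\ge0,\ \sum_js_jt_j=1\}$, the function $1-\prod_jt_j^{s_j}$ is positive except at $(1,\dots,1)$. Near that point it is asymptotic to $\frac12\sum_js_j(t_j-1)^2$. Hence the $\xi_j$ are bounded in $L^2(\mu)$. The set $A=\{\max_j|t_j-1|\le N^{-1/4}\}$ therefore has probability tending to one under $\pi$, and so also under $p_0$. Moreover,

$$\limsup_n\sum_js_j\int_A\xi_j^2\,d\mu\le z^2 .$$

Since $\sum_ja_j=0$, identity (12) at $\pi$ and condition (D2) give

$$\sqrt N\sum_ja_j^\top\Psi(q_j)=\sum_j\int a_j^\top D(\pi)\sqrt\pi\,\xi_j\,d\mu=\sum_j\int_Aa_j^\top D_0\sqrt{p_0}\,\xi_j\,d\mu+o(1).$$

Two applications of the Cauchy–Schwarz inequality bound the last sum by $(\sum_j\sigma_j)(\sum_js_j\int_A\xi_j^2\,d\mu)^{1/2}$. This proves (13). In particular, $\Delta=O(N^{-1/2})$.

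**The log-likelihood ratios reproduce the efficient influence curve.** By (D1) and a diagonal argument, for each $u\in\mathbb R^d$ there are densities $p_{N,u}\in\mathcal M$ with

$$\sqrt N(\sqrt{p_{N,u}}-\sqrt{p_0})\to\tfrac12u^\top\Sigma_0^{-1}D_0\sqrt{p_0}\ \text{ in }L^2(\mu),\qquad\sqrt N\{\Psi(p_{N,u})-\psi_0\}\to u .$$

Such convergence in quadratic mean implies that $P_{N,u}^N$ and $P_0^N$ are mutually contiguous, with log-likelihood ratio

$$\Lambda_N(u)=u^\top\Sigma_0^{-1}Z_N-\tfrac12u^\top\Sigma_0^{-1}u+o_P(1)$$

(van der Vaart and Wellner, 1996, Section 3.10). Since $\|p_{N,u}-p_0\|=O(N^{-1/2})=o(\tau)$, Lemma 2 places $p_{N,u}$ in $\mathcal M_n$ for large $n$. In particular, $\Delta>0$.

Put $V_j=\sqrt N(U_{a,j}-a_j^\top\psi_0)$ and $\beta_j=\alpha_j/\sqrt N$. By (10) and (13), the $\beta_j$ are bounded and

$$\sum_jV_j\le z\sum_j\sigma_j+o(1).\tag{14}$$

With $u_N=\sqrt N\{\Psi(p_{N,u})-\psi_0\}$, inequality (9) reads

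$$E_{p_{N,u}}\exp\{(a_j^\top u_N-V_j)/\beta_j\}\le e^{-z^2/2}.\tag{15}$$

Pass to a subsequence along which each $\beta_j$ converges, say to $\beta_j^*$. We claim that these limits are positive. Suppose $\beta_j^*=0$. Then (15) shows that $V_j<a_j^\top u_N-1$ has probability tending to zero under $p_{N,u}$, and by contiguity under $p_0$. Since $u$ is arbitrary and $a_j\ne0$, we get $V_j\to\infty$ in probability. But (9) at $p_0$ shows that every $V_i$ is bounded below in probability. This contradicts (14).

For each $j$, now take $u=\Sigma_0a_j/\beta_j^*$ and define

$$Y_j=(a_j^\top u_N-V_j)/\beta_j+z^2/2+\Lambda_N(u).$$

By (15), $E_{p_0}e^{Y_j}\le1$. The expansion of $\Lambda_N$ gives

$$\beta_jY_j=a_j^\top Z_N+z\sigma_j-V_j+\theta_j+o_P(1),\qquad\theta_j=\frac{(\sigma_j-z\beta_j^*)^2}{2\beta_j^*}\ge0.\tag{16}$$

Let $H=\sum_j\beta_j(e^{Y_j}-1)$. Summing (16), and using (14) and $\sum_ja_j=0$, we find

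$$H\ge\sum_j\beta_jY_j\ge\sum_j\theta_j+o_P(1).$$

The variable $H$ is bounded below by a constant, so its negative part tends to zero in mean. Since $EH\le0$, it follows that $H\to0$ in mean. Therefore every $\theta_j$ is zero, and $\sum_j\beta_j(e^{Y_j}-1-Y_j)\to0$ in probability. This forces $Y_j\to0$ in probability. Every subsequence has a further subsequence of this kind, so (16) yields

$$\sqrt N(U_{a,j}-a_j^\top\psi_0)=a_j^\top Z_N+z\sigma_{a,j}+o_P(1)\quad\text{for all }a,j.\tag{17}$$

**The center of the region.** Let

$$K_0=\{y:a_j^\top y\le z\sigma_{a,j}\ \text{ for all }a,j\}.$$

This polytope has zero in its interior, and it is symmetric because $\mathcal A=-\mathcal A$. By (2) the vectors $a_j$ span $\mathbb R^d$, so it is also bounded. Hence $c(K_0)=0$.

The convex set $\sqrt N\{\Psi(\mathcal M_n)-\psi_0\}$ contains a sequence converging to any given $u$. It therefore eventually contains any given ball. Since $Z_N=O_P(1)$, expansion (17) shows that for each $\epsilon\in(0,1)$, with probability tending to one, $K_n=K(0)$ and

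$$(1-\epsilon)K_0\subset\sqrt N(K_n-\psi_0)-Z_N\subset(1+\epsilon)K_0 .$$

The center is continuous in the Hausdorff distance, so $\sqrt N\{c(K_n)-\psi_0\}=Z_N+o_P(1)$. Finally, $\tau\Delta=o(N^{-1/2})$ and $m/n\to0$. We collect the conclusions of this section.

**Theorem 2** *Let $\mathcal M$ be convex and dominated, let $\Psi$ be linear and bounded, and fix $\delta\le1/(4d+4)$. Let the starts $p_n^0\in\mathcal M$ be countably valued and independent of the sample.*

*(i) For any such starts, $\Psi(p_n^*)-\psi_0=O_P(\omega(1/n,\mathcal M))$. This is $O_P(n^{-1/2})$ if $\Psi$ has gradients with $\sup_{p\in\mathcal M}P|D(p)|^2<\infty$.*

*(ii) If (D1) and (D2) hold and $\|p_n^0-p_0\|\to0$ in probability, then*

$$\Psi(p_n^*)-\psi_0=P_nD_0+o_P(n^{-1/2}),$$

*so that $\Psi(p_n^*)$ is asymptotically efficient.*

When the $\sigma$-field is countably generated, a consistent start always exists. Set aside $n'\to\infty$ observations, with $n'=o(n)$. Form a histogram relative to a probability measure equivalent to $\mu$, using increasing finite partitions that generate the $\sigma$-field and have at most $\sqrt{n'}$ cells. Its expected $L^1$ distance from its mean is at most $n'^{-1/4}$, and its mean converges to $p_0$ by the martingale convergence theorem. Then replace it by an element of a countable dense subset of $\mathcal M$ that is closest up to $1/n'$. With this start, one estimator is efficient at every $p_0$ satisfying (D1) and (D2).

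**Example 3 (A marginal causal effect)** Let $O=(W,A,Y)$ with $A$ binary and $Y\in[0,1]$. Let the treatment mechanism $0<g_0(1\mid W)<1$ be known, and leave the rest of the density unrestricted. This model is convex, and

$$\Psi(p)=E_p\{E_p(Y\mid A=1,W)-E_p(Y\mid A=0,W)\}$$

is bounded and linear. Theorem 1 applies however close $g_0$ comes to zero or one, including when the efficiency bound is infinite.

If $g_0$ is bounded away from zero and one, then $f=D_0+\psi_0$ has a bounded version, the usual augmented inverse probability weighted function, with $Pf=\Psi(p)$ throughout the model. The gradients $D(p)=f-\Psi(p)$ satisfy (D2). Theorem 2 then gives efficiency from a consistent start whenever $P_0D_0^2>0$.

### 4.3 The continuity condition cannot simply be dropped.

Ritov and Bickel (1990) showed that information bounds need not be attainable. The next result shows that this can happen even for a linear parameter in a convex model that is estimable at the root-$n$ rate. The use of Baire category is in the spirit of Le Cam and Schwartz (1960).

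**Result 2** *There are a convex model and a real linear parameter, with gradients of uniformly bounded variance, for which no estimator is efficient at all the points that satisfy (D1).*

**Proof.** Let $O=(S,I,X)$ take values in $\{-1,1\}\times\{0,1,\dots\}\times\mathbb Z$, and put $f_i=X1\{I=i\}$. Define

$$\mathcal M=\{p:\ Pf_i^2\le4^i\text{ and }Pf_i=Pf_0\text{ for all }i\},\qquad\Psi(p)=P(S+f_0).$$

Use all two-sided submodels $(1+\epsilon h)p\in\mathcal M$ with $h$ bounded, and let $\sigma^2(p)$ be the efficiency bound. Each $S+f_i-\Psi(p)$ is a gradient, and for $i=0$ its variance is uniformly bounded.

Let $\mathcal S$ consist of the densities in $\mathcal M$ under which $S$ is a fair sign independent of $(I,X)$, and $(I,X)$ has the same law as $(I,-X)$. This set is closed in $L^1$, and $\Psi=0$ on it. The score $h=S$ gives $\sigma^2\ge1$, so (D1) holds throughout $\mathcal S$.

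The finitely supported $p\in\mathcal S$ with $P(I=0,X=0)>0$ are dense in $\mathcal S$. At such a $p$, some $f_i$ vanishes almost surely, so $\sigma^2(p)=1$.

Given such a $p$ and a large integer $M$, move mass $(4^i-Pf_i^2)/(M4^i)^2$ from $(I,X)=(0,0)$ to the two points $(i,\pm M4^i)$, in equal parts, for every $i$. The total mass moved is at most $2/M^2$. The resulting $q\in\mathcal S$ has $Qf_i^2=4^i$ for all $i$. The function $h=S+\frac34X4^{-I}$ is bounded on the support of $q$, and

$$Qh=0,\qquad Qf_i^2h=0,\qquad Qf_ih=\tfrac34,\qquad Q(S+f_0)h=Qh^2=\tfrac74 .$$

So $h$ is a score at $q$, and $\sigma^2(q)\ge7/4$. Thus $\sigma^2$ equals one on a dense subset of $\mathcal S$ and is at least $7/4$ on another dense subset.

If $T_n$ were efficient throughout $\mathcal S$, the continuous functions $p\mapsto E_p\cos(\sqrt n\,T_n)$ would converge pointwise to $\exp\{-\sigma^2(p)/2\}$. By Baire's theorem, a pointwise limit of continuous functions on a nonempty complete metric space has a point of continuity. This limit has none. □

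## 5 Discussion.

For a bounded linear parameter in a convex model, targeting does not require an efficient influence curve. Likelihood ratios on hardest submodels with $d+1$ vertices can take its place. They give a substitution estimator with the sharp minimax constant at high confidence, and under (D1) and (D2) with a consistent start they recover the efficient influence curve. The quality of the start determines which local minimax radius is attained, and it need not be known.

The construction has limits. The estimator depends on $\delta$. Without differentiability, the factor in Theorem 1 is shown to tend to one only as $\delta\to0$, and we do not claim that its rate of approach is optimal. The hardest submodels come from concave optimization problems that are generally infinite dimensional, and our bound on their number is exponential in $d^2$. We have not addressed their computation. It also remains open whether a comparable guarantee holds when the start is fitted on the same observations that are used for targeting.

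## References

S. Balakrishnan, E.H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 65:181–237, 1983.

D.L. Donoho and R.C. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19:633–667, 1991.

I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47:324–353, 1974.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39:42–47, 1953.

P.R. Halmos and L.J. Savage. Application of the Radon–Nikodym theorem to the theory of sufficient statistics. *Annals of Mathematical Statistics*, 20:225–241, 1949.

A.B. Juditsky and A.S. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 37:2278–2300, 2009.

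Y. Kitamura and T. Otsu. Minimax estimation and testing for moment condition models via large deviations. Manuscript, Yale University, 2005.

C.A.J. Klaassen. Consistent estimation of the influence function of locally asymptotically linear estimators. *Annals of Statistics*, 15:1548–1562, 1987.

A. Korostelev. A minimaxity criterion in nonparametric regression based on large-deviations probabilities. *Annals of Statistics*, 24:1075–1083, 1996.

L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1:38–53, 1973.

L. Le Cam and L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics*, 31:140–150, 1960.

D. Li and K. Gan. Targeted maximum likelihood learning: An optimization perspective. *Advances in Neural Information Processing Systems*, 2025.

Y. Liu, P. Lopatto, and I. Malenica. One-step TMLE for weighted average treatment effects. arXiv:2604.00198, 2026.

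H.K. Mishra, M. Nussbaum, and M.M. Wilde. On the optimal error exponents for classical and quantum antidistinguishability. *Letters in Mathematical Physics*, 114, 2024.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, version of 2021.

A. Puhalskii and V. Spokoiny. On large-deviation efficiency in statistical inference. *Bernoulli*, 4:203–272, 1998.

Y. Ritov and P.J. Bickel. Achieving information bounds in non and semiparametric models. *Annals of Statistics*, 18:925–938, 1990.

V. Rodriguez, K. Diaz-Ordaz, B. Lehmann, and M.J. van der Laan. Targeted highly adaptive lasso minimum loss estimation of target functions. arXiv:2607.03824, 2026.

M.J. van der Laan. Identity for the NPMLE in censored data models. *Lifetime Data Analysis*, 4:83–102, 1998.

M.J. van der Laan. A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. *International Journal of Biostatistics*, 13(2), 2017.

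M.J. van der Laan and D. Rubin. Targeted maximum likelihood learning. U.C. Berkeley Division of Biostatistics Working Paper 213, 2006.

A.W. van der Vaart and J.A. Wellner. *Weak Convergence and Empirical Processes*. Springer, New York, 1996.

Y.G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13:768–774, 1985.

W. Zheng and M.J. van der Laan. Cross-validated targeted minimum-loss-based estimation. In M.J. van der Laan and S. Rose, *Targeted Learning*. Springer, New York, 2011.
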